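# Geometric Convergence of Constrained Over-the-Air Optimization, with an Order-Optimal Exponent among First-Order Protocols on a Fixed Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computing (AirComp) lets $N$ devices share one uplink while solving a convex program in $\mathbb R^D$ whose constraints they hold locally. For the primal-dual AirComp method of Mitsiou *et al.*, the bound on the expected constraint violation decays polynomially, and the bound on the optimality gap keeps a floor caused by fading. We give a new primal-dual protocol for which both quantities decay geometrically, under a bound that is uniform in $N$. We assume a feasible Lipschitz problem, local channel knowledge, a noiseless downlink, shared randomness, and links that exceed a known gain with probability bounded below. Slater's condition is not needed. For a fixed energy per round, noise level and fading law with finite second moment, the expected error after $K$ rounds decays as $\exp(-\Omega(K/D^2))$. We also prove that no first-order protocol has an exponent of larger order on such a channel, whatever coding and memory it uses.

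## I. Introduction

Many tasks in wireless networks, from localization to resource management, are convex programs in which every device holds a constraint that the others do not know. With orthogonal access, the time needed to hear from all devices grows with their number.

AirComp avoids this growth by letting the devices transmit together, so that the channel adds their messages. However, the sum is noisy, and devices in a deep fade are missing from it. This paper studies how much these two impairments must slow down constrained optimization.

### A. Related Works

The closest work is that of Mitsiou, Bouzinis, Diamantoulakis, Schober and Karagiannidis [1], whose model we use. They implement the primal-dual subgradient method of [2] over the air and call it DPD-AirComp. Under Slater's condition and persistent partial participation, their Theorem 1 and Corollary 1 bound the expected violation by a quantity of order $(\sum_{k<K}a_k)^{-1/2}$. Their steps $a_k$ are square summable, so this decays no faster than $K^{-1/4}$. Their bound on the optimality gap does not tend to zero.

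Much other AirComp work concerns sums of local losses. Unbiased learning under partial participation is studied in [3]. Limits on convergence over Gaussian channels are derived in [4], [5] for stochastic oracles, where the rates are necessarily sublinear.

With exact subgradients at one location, cutting-plane methods converge geometrically [6]–[9]. Over noiseless links, a rounded center-of-gravity method solves distributed convex programs with $O(ND^2\log D\,\log(D/\epsilon))$ bits [10, Thm. 11.4]. The blackboard bound for finite sums in [11, Thm. 1.13] also carries a word length of order $\log D$. Lower bounds quadratic in $D$ for coordinate and inner-product queries are proved in [12].

### B. Motivation and Contributions

Sending the cuts of [10] with a channel code would cost $\log D$ bits per coordinate, in addition to the cost of polling the devices. We instead leave each cut with the device that created it. The server learns a few aggregates, which in the main loop need only constant relative precision. The contributions are as follows.

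- We construct a primal-dual cutting protocol, PDC-AirComp. Under Assumptions 1 and 2 below, its expected violation and optimality gap decay geometrically, uniformly in $N$ (Theorem 1).
- We prove a converse for all first-order protocols, including those with coding, feedback and unlimited memory (Theorem 2).
- On a fixed channel, the two results identify the best first-order exponent as $\Theta(D^{-2})$ for every $N$ (Corollary 1).

Several ingredients are borrowed. Removing cuts according to their leverage follows [6], [7], and the quadratic model resembles the online Newton step [13]. The matrix update is a noisy factored BFGS update [14], and modulo aggregation is modeled on [15]. The audit is a random fingerprint in the spirit of [16], and the final selection is a backtracking walk as in [17]. In the converse, placing a sequential problem inside a hidden subspace is an idea from [18].

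### C. Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. For symmetric $H$ we write $H(z)=z^\top Hz$, and $\|z\|_H=H(z)^{1/2}$ if $H\succ0$. The letter $C$ denotes an absolute constant that may change between occurrences.

## II. Problem Statement and AirComp Implementation

Subsection II-A describes the problem and the primal-dual state. Subsection II-B explains how this state is updated over the air.

### A. Distributed Primal-Dual Optimization

Consider

$$
f_0^*=\min\{f_0(x):\ x\in\mathcal X,\ f_i(x)\le0,\ i=1,\dots,N\}.\tag{1}
$$

The server knows $f_0$ and $\mathcal X\subset\mathbb R^D$, and device $i$ can evaluate $f_i$. We measure violation and optimality gap together by

$$
\operatorname{Err}(x)=\max\{0,\ f_0(x)-f_0^*,\ f_1(x),\dots,f_N(x)\}.
$$

The protocol uses the constants $G,R,h_0,p$ of Assumptions 1 and 2 in Section III. We rescale so that $G=R=1$. The server also acts as node $N+1$, with $f_{N+1}=\operatorname{dist}(\cdot,\mathcal X)$.

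Let $\alpha=1/40$, and let $T$ be the least integer with $T\ge3^{32}$ and $\alpha^2T\ge2560D\log T$. Then $T\le CD\log(2D)$ and $T/\log T\le CD$. There are $J$ epochs, with $J$ specified below, and we put

$$
\epsilon=T^{-J/4},\qquad \kappa=\epsilon/(2T^5).
$$

An epoch starts from a public point $c$ and a public invertible matrix $S_0$. Initially, $c=0$ and $S_0=2I$. Write $H_0=(S_0S_0^\top)^{-1}$ and $\|z\|_0=\|S_0^{-1}z\|$.

During the epoch, the nodes share a point $x$ and a matrix $S$, and they create private *cuts*

$$
s_j(z)=\alpha^2+\langle a_j,x_j-z\rangle,
$$

where $x_j$ is the value of $x$ at creation. The owner of cut $j$ stores a multiplier $\lambda_j$ and a weight $\omega_j\in[0,1]$. Define

$$
g=H_0(x-c)+\sum_j\lambda_ja_j,\qquad H=H_0+\sum_j\omega_ja_ja_j^\top,\qquad B=S^\top HS.
$$

Each of these is a sum of local shares, with the $H_0$ terms assigned to the server. A *move* by $\delta$ is the update

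$$
x\leftarrow x+\delta,\qquad \lambda_j\leftarrow\lambda_j+\omega_j\langle a_j,\delta\rangle .
$$

It changes $g$ by $H\delta$. The aim is to keep $g$ small, $B$ near $I$, and the multipliers positive. A cut is *stale* if $0<\omega_j<1$, or if $\omega_j=1$ and $\lambda_j<1/2$.

### B. Over-the-Air Implementation

As in [1], in round $k$ the server receives

$$
y^k=\sum_{i=1}^Nh_i^kw_i^k+n^k\in\mathbb R^D,\qquad \|w_i^k\|^2\le P.\tag{2}
$$

The noise vectors $n^k\sim\mathcal N(0,\sigma^2I)$ are independent, and $\sigma>0$. Device $i$ knows its current real coefficient $h_i^k$. The downlink is noiseless, and the nodes share randomness. The fading process is independent of the noise and of the protocol's randomness.

A protocol is *first-order* if device $i$ accesses $f_i$ only through its value and a subgradient at one point broadcast by the server in each round. A device may transmit any function of everything it has observed. DPD-AirComp and our protocol both belong to this class. Ours uses five subroutines.

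**1) Sum.** The inputs are vectors $v_i$ of norm at most 2, and a longer input is replaced by zero. Scalars occupy the first coordinate. A *frame* has $n=\lceil C_0M\rceil$ rounds, where $C_0$ is a large absolute constant and

$$
\rho=\frac{h_0^2P}{D\sigma^2},\qquad M=1+\frac1{p^2\rho}+\frac{\log(2\min\{N,D\})}{\log(1/(1-p))}.\tag{3}
$$

The last term is zero if $p=1$.

Device $i$ sends $h_0\sqrt P\,v_i/(2h_i^k)$ in the first $\lceil pn/2\rceil$ rounds of the frame with $|h_i^k|\ge h_0$, and is otherwise silent. This respects the power limit. The server adds the received vectors, multiplies by $2/(h_0\sqrt P\lceil pn/2\rceil)$, adds its own input, and broadcasts

$$
\textstyle\sum_i\varphi_iv_i+\xi .
$$

Here $\varphi_i\in[0,1]$ depends only on the fading of device $i$, and $\varphi_{N+1}=1$. Device $i$ *fails* if $\varphi_i<1$.

If $N\le D$, a second frame follows, in which every device with $\varphi_i=1$ sends 1. Both frames are repeated until the second one gives at least $N-1/2$.

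**2) ModSum$(\beta)$.** This handles inputs of any size whose sum has norm at most $\beta$. Let $U$ be a fresh public Haar orthogonal matrix, and let $W$ be a large absolute constant. Let $[\cdot]$ reduce each coordinate modulo $W/\sqrt D$ to the interval centered at zero. The nodes apply Sum to $[Uv_i/\beta]/W$. If the result is $y$, the output is $\beta U^\top[Wy]$.

**3) Elect.** The requesting nodes send 1 by Sum. If the result $y$ is below $1/4$, the outcome is "nobody". Otherwise, each requester volunteers independently with probability $1/(8y)$, and the volunteers send 1. This trial is repeated until its result is within $1/4$ of 1. Whoever volunteered in the last trial wins.

**4) Track.** Suppose a node has just changed $H$ by $\pm\Delta\,aa^\top$. It sends $u=\sqrt\Delta\,S^\top a$ by Sum. Let $v$ be the result, normalized to unit length. All nodes then send their shares of $Bv$, computed with the new $H$. With the result $b$ and $\nu=\langle v,b\rangle$, set

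$$
S\leftarrow S\Big(I-\frac{vb^\top}{\nu}+\frac{vv^\top}{\sqrt\nu}\Big).\tag{4}
$$

Every $D$-th call in an epoch ends with a *recalibration*. The nodes measure the columns of $B$ by $D$ calls of Sum, symmetrize the result to $\tilde B$, and set $S\leftarrow S\tilde B^{-1/2}$.

**5) Audit.** A node *complains* if it had $f_i(x)>\epsilon$ when step 2(a) of Algorithm 1 returned "nobody" in this epoch. It also complains if it now owns a cut with $\lambda_j<1/4$ or $\omega_j\notin\{0,1\}$. Put

$$
V=\sum_j\big(4\lambda_js_j(x)+\omega_j|s_j(x)|\big),\qquad q=(S^\top g,B,V)\in\mathbb R^{D^2+D+1},
$$

and let $q_i$ be the share of node $i$.

The server first estimates $S^\top g$, $V$ and each column of $B$ by successive refinement. Starting from zero, it calls ModSum with $\beta=T^4,T^4/20,\dots$, stopping once $\beta\le T^{-3}$. Each time, it subtracts the current estimate from its own input and adds the output to the estimate. This gives $\hat q=(\hat g,\hat B,\hat V)$.

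Then $T$ tests are run, each with a fresh public standard Gaussian vector $\chi$. The server and the owners of cuts send $40\langle\chi,q_i\rangle\bmod1$ by Sum. A complaining node sends a fresh private uniform number in $[0,1)$ instead. An owner that fails in a test complains in all later tests. A test *passes* if its result minus $40\langle\chi,\hat q\rangle$ is within $1/16$ of an integer.

The audit *accepts* if all tests pass and

$$
\begin{gathered}
\|\hat g\|\le\tfrac1{40},\qquad \|\hat B-I\|\le\tfrac14,\qquad \hat V\le T^4-1,\\
\|x-c\|_0\le T,\qquad \|S^{-1}S_0\|\le2^T,\qquad \|S_0^{-1}S\|\le2.
\end{gathered}\tag{5}
$$

**Algorithm 1: One epoch of PDC-AirComp**

1. Set $x=c$ and $S=S_0$, with no cuts.
2. For $t=1,\dots,T$:
   - (a) Elect among the nodes with $f_i(x)>\epsilon$. A winner takes a subgradient $d$ of its $f_i$ at $x$.
   - (b) If the outcome is "nobody", the server takes a subgradient $d$ of $f_0$ at $x$. If moreover $\|S^\top d\|\le\kappa$, it records $x$ as a *proposal* and goes to step 3.
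   - (c) The node holding $d$ creates a cut with $a_j=\alpha d/\|S^\top d\|$, $\lambda_j=1-\alpha^2$ and $\omega_j=1$. Set $k=0$.
   - (d) Run Track. Estimate $S^\top g$ by ModSum$(3\alpha2^{-k})$, obtaining $y$. Move by $\delta=-Sy$.
   - (e) Elect among the owners of stale cuts. If the outcome is "nobody", end iteration $t$. Otherwise, the winner *weakens* one stale cut: it sets $\omega_j\leftarrow0$ if $\omega_j\|S^\top a_j\|^2\le1/4$, and $\omega_j\leftarrow7\omega_j/8$ if not. Increase $k$ by one and return to (d).
3. Run Audit. If it accepts, set $(c,S_0)\leftarrow(x,T^6S)$. Otherwise, set $S_0\leftarrow T^6S_0$.

An epoch is allotted $10^4T$ frames. Running out of frames or meeting an undefined operation counts as a rejection.

*Final selection.* After $J$ epochs, the server lists the $\lceil J/2\rceil$ proposals with the smallest $f_0$. It starts at the first one with a counter at zero and runs $J$ polls, each allotted $2T$ frames. In a poll, the nodes with $f_i>\epsilon$ at the current proposal send 1 by Sum. A result of at least $1/4$ is an *objection*.

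A poll without an objection raises the counter by one. An objection lowers it by one or, if it is zero, advances to the next proposal. The output $\hat x$ is the projection of the final current proposal onto $\mathcal X$. If the list is too short or is exhausted, $\hat x$ is any point of $\mathcal X$.

Taking $J=\lfloor K/(10002\,nT)\rfloor$ fits the protocol into $K$ rounds. The downlink carries $O(D)$ numbers per round.

## III. Convergence Analysis

We make the following assumptions.

**Assumption 1.** The functions $f_0,\dots,f_N$ are convex and $G$-Lipschitz on $\mathbb R^D$. The set $\mathcal X$ is compact, convex and contained in the ball of radius $R$ about the origin. Problem (1) is feasible.

**Assumption 2.** There are known $h_0>0$ and $p\in(0,1]$ such that, for all $i$ and $k$, the event $|h_i^k|\ge h_0$ has probability at least $p$ given all coefficients of earlier rounds.

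Subject to Assumption 2, the fading may be correlated across devices and rounds.

**Theorem 1.** Under Assumptions 1 and 2, for all $N,D\ge1$ and $K\ge CMD\log(2D)$, PDC-AirComp uses at most $K$ rounds and returns $\hat x\in\mathcal X$ with

$$
\mathbb E[\operatorname{Err}(\hat x)]\le GR\exp\Big(-\frac{K}{CMD}\Big),\tag{6}
$$

where $M$ is given in (3).

*Proof:* See Appendix A.

**Theorem 2.** Let $D\ge2$ and $N,K\ge1$. Suppose that $\mathbb E|h_1^k|^2P/(D\sigma^2)\le\bar\rho$ for all $k$. For every first-order protocol with $K$ rounds, there are a problem satisfying Assumption 1 and a subgradient oracle for which

$$
\mathbb E[\operatorname{Err}(\hat x)]\ge GR\exp\Big(-C\Big[\frac{K\log(1+\bar\rho)}{D}+D\log(2D)+\log(K+1)\Big]\Big).
$$

*Proof:* See Appendix B.

Let $e_K$ be the infimum, over first-order protocols with $K$ rounds, of the worst-case value of $\mathbb E[\operatorname{Err}(\hat x)]/(GR)$. Define the optimal exponent by $E^*=\liminf_{K\to\infty}K^{-1}\log(1/e_K)$.

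**Corollary 1.** Let $D\ge2$, let Assumption 2 hold, and suppose that $\mathbb E|h_1^k|^2\le b_0h_0^2$ for all $k$. Fix $p$ and $b_0$.

1. If $P$, $\sigma^2$ and $h_0$ are fixed, then $E^*=\Theta(D^{-2})$, uniformly in $N$.
2. More generally, $E^*=\Theta(\rho/D)$ whenever $\rho\log(2\min\{N,D\})$ is bounded. If $p=1$, it suffices that $\rho$ is bounded.

*Proof:* See Appendix C.

**Remark 1.** The violation measure of [1] is the Euclidean norm of $(\max\{f_i(\hat x),0\})_{i\le N}$. It is at most $\sqrt N\operatorname{Err}(\hat x)$, so it obeys (6) with the same exponent. If some point of $\mathcal X$ satisfies all constraints with margin $\gamma_0>0$, mixing $\hat x$ with it gives $f_0(\hat x)-f_0^*\ge-2GR\operatorname{Err}(\hat x)/\gamma_0$. The gap then vanishes geometrically from both sides.

**Remark 2.** Theorem 1 concerns a new protocol in the channel model of [1], and is not a sharper analysis of DPD-AirComp. It shows that, under Assumption 2, partial participation need not cause an error floor.

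## IV. Application and Discussion

In range-based localization, sensor $i$ holds the constraint $\|x-r_i\|\le d_i$ with $D\in\{2,3\}$. If the constraints have a common solution in $\mathcal X$, Assumption 1 holds with $G=1$ and $f_0=0$. On a fixed channel satisfying Assumption 2, Theorem 1 gives expected violation at most $\varepsilon\le R$ after $O(\log(2R/\varepsilon))$ rounds, for any number of sensors.

The results have three limitations.

- The constants are very large, and no numerical performance is claimed.
- The converse does not cover devices with unrestricted access to their functions.
- If the per-symbol ratio $\rho$ stays fixed while $N$ and $D$ both grow, and $p<1$, the two exponent bounds differ by a factor of order $\log(2\min\{N,D\})$.

## V. Conclusion

Under Assumptions 1 and 2, convex programs with local constraints can be solved over a noisy fading uplink with geometrically decaying expected violation and optimality gap. On a fixed channel with bounded second moments, the best first-order exponent has order $D^{-2}$, regardless of the number of devices. Whether the logarithmic factor at fixed per-symbol signal-to-noise ratio is necessary is not settled here.

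## Appendix A: Proof of Theorem 1

We first prove five lemmas. Put $\gamma=1/100$ and $\theta=1/800$. Probability bounds for an operation are conditional on everything that precedes it.

We use Chernoff's bound and the following standard facts [19].

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- A $D\times2D$ matrix with independent $\mathcal N(0,\eta^2/D)$ entries has norm above $3\eta+t$ with probability at most $e^{-Dt^2/(2\eta^2)}$.
- A 1-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^D$ exceeds its mean by $t$ with probability at most $2e^{-Dt^2/C}$.

A uniform unit vector $u$ has $\mathbb E\|u\|_4^4\le3/D$, and $\log T\le C\sqrt D$. We can therefore fix an absolute constant $W\ge1$ such that

$$
\Pr\{\|u\|_4^2>W/(640\sqrt D)\}\le T^{-6}.\tag{7}
$$

We then fix an absolute constant $\eta>0$ so small that the Gaussian matrix above has norm greater than $\theta/W$ with probability at most $T^{-6}$. The same bound holds for its submatrices and for smaller variances.

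**Lemma 1.** If $C_0$ is large enough, the following hold.

1. In Sum, $\xi$ is a centered isotropic Gaussian vector, independent of the past, with coordinate variance at most $\eta^2/D$. Given the past, $(\xi,\varphi)$ is independent of any fresh randomness in the inputs.
2. Each device fails in a completed Sum with probability at most $T^{-5}$. Each attempt is the last with probability at least $1/2$.
3. If $\|\sum_iv_i\|\le\beta$, the probability that no sender fails and ModSum$(\beta)$ has error above $\beta/20$ is at most $T^{-4}$.

*Proof:* The coordinate variance is $4n\sigma^2/(h_0^2P\lceil pn/2\rceil^2)\le16/(Dp^2\rho n)$, which is at most $\eta^2/D$. Repetitions depend only on the fading and on the noise in the second frames. This proves item 1.

By Assumption 2 and Chernoff's bound, a device fails in one frame with probability at most $e^{-n\,\mathrm{kl}(p/2,p)}$, where $\mathrm{kl}$ is the binary relative entropy. The ratio $\mathrm{kl}(p/2,p)/\log(1/(1-p))$ is continuous and positive on $(0,1)$, with positive limits at both ends. Hence this probability is at most $T^{-5}$ if $N>D$, and at most $1/(16N)$ if $N\le D$. It is zero if $p=1$.

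When $N\le D$, an attempt is repeated with probability at most $1/8+T^{-6}$. An attempt with a failure in its first frame is kept only if the second frame has noise at least $1/2$. Summing over attempts bounds the probability of this by $2T^{-6}$. This proves item 2.

For item 3, let $u=U\sum_iv_i/\beta$ and $\xi'=W\xi$. Without failures, $[Wy]=[u+\xi']$. Reduction changes a coordinate $t$ only if $|t|\ge W/(2\sqrt D)$, and then by at most $2|t|$. Considering which of $|u_k|$ and $|\xi'_k|$ is larger gives

$$
|[u+\xi']_k-u_k|\le5|\xi'_k|+16\sqrt D\,u_k^2/W.
$$

By (7) and the choice of $\eta$, the error norm is at most $5\theta+1/40\le1/20$, except with probability $2T^{-6}$. ∎

The next lemma shows that constant precision suffices to follow $H$, even though the updates are chosen adaptively.

**Lemma 2.** Consider a group of at most $D$ consecutive calls of Track that starts with $\|B-I\|\le\gamma$ and ends no later than the next recalibration. The following holds except with probability $T^{-4}$. As long as each call follows a single change with $\|u\|\le1/2$ and no sender fails, we have $\|B-I\|\le2\gamma$ after each update (4), and $\|B-I\|\le\gamma$ after the recalibration.

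*Proof:* Consider one call with $\|B-I\|\le2\gamma$ before the change. Let $B'=B\pm uu^\top$, and let $B''$ be the matrix after (4). The two received vectors are $u+\zeta$ and $b=B'v+\xi$. Assume that $\|\zeta\|,\|\xi\|\le\theta$, and put $\Omega=\zeta\zeta^\top+\xi\xi^\top$. Then $\nu\ge1/2$.

Write $z=w+\beta v$ with $w\perp v$, and set $\pi=\langle b,w\rangle/\sqrt\nu$. The factor in (4) maps $z$ to $w+av$, where $a=(\beta-\pi)/\sqrt\nu$. Since $\langle u,w\rangle=-\langle\zeta,w\rangle$, expansion gives

$$
B''(z)=B(w)\pm\langle\zeta,w\rangle^2+\beta^2-\pi^2-2a\langle\xi,w\rangle-a^2\langle\xi,v\rangle .
$$

We have $a^2\le4(\beta^2+\pi^2)$ and $2|a\langle\xi,w\rangle|\le\theta a^2+\langle\xi,w\rangle^2/\theta$. Therefore

$$
|B''(z)-B(w)-\beta^2+\pi^2|\le\gamma(\beta^2+\pi^2)+800\,\Omega(w).\tag{8}
$$

For $t\in[\gamma,2\gamma]$, it follows that

$$
(B''-I-tI)(z)\le(B-I+2000\,\Omega-tI)(w).\tag{9}
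$$

For the other side, put $F=B-(1-t)I$, $\psi=v^\top Bw$ and $w'=w-12\psi v$. Since $\pi^2\le6(\psi^2+\Omega(w))$, inequality (8) gives

$$
B''(z)-(1-t)\|z\|^2\ge F(w)-12\psi^2-812\,\Omega(w).
$$

From $F(v)\le4\gamma$ we get $F(w')\le F(w)-18\psi^2$. Also, $\Omega(w)\le2\Omega(w')+576\theta^2\psi^2$, and $812\cdot576\theta^2<1$. Hence

$$
(I-B''-tI)(z)\le(I-B+2000\,\Omega-tI)(w').\tag{10}
$$

Both $w$ and $w'$ are linear in $z$. In each of (9) and (10), the matrix on the left therefore has no more positive eigenvalues than the matrix on the right.

Fix a sign $\varsigma$. We maintain an orthogonal matrix $O$ and a matrix $Z\succeq0$, both determined by the past, such that

$$
\varsigma(B-I)\preceq\gamma I+OZO^\top .\tag{11}
$$

Initially, $Z=0$. In a call, set $Z''=Z+2000\,O^\top\Omega O$, and suppose that $\|Z''\|\le\gamma$. Let $\mu_k$ be the $k$-th largest eigenvalue of $Z''$. Apply (9) or (10) with $t=\gamma+\mu_k$. By (11), the matrix on the right has at most $k-1$ positive eigenvalues. The $k$-th largest eigenvalue of $\varsigma(B''-I)$ is thus at most $\gamma+\mu_k$. Aligning the two eigenbases restores (11) with a new $O$.

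The matrix $O$ is fixed before the call, so the successive vectors $O^\top\zeta$ and $O^\top\xi$ are independent isotropic Gaussians. If the construction stops early, complete them to $2D$ vectors by independent copies. They form a matrix $\Gamma$ with $Z\preceq2000\,\Gamma\Gamma^\top$ throughout.

Except with probability $2T^{-6}$, we have $\|\Gamma\|\le\theta$ for both signs. This ensures the bounds on $\zeta$ and $\xi$, and also $\|Z''\|\le2000\theta^2\le\gamma$. Induction now gives $\|B-I\|\le2\gamma$ after every update.

Finally, the recalibration has $\|\tilde B-B\|\le\theta$ except with probability $T^{-6}$. The new error $\tilde B^{-1/2}(B-\tilde B)\tilde B^{-1/2}$ then has norm at most $2\theta\le\gamma$. ∎

Call each of the following a *fault*:

- a Sum with $\|\xi\|>\theta$, or one in which at least a fraction $1/T$ of a nonempty set of sending devices fail;
- the exceptional event of Lemma 1(3) or of Lemma 2;
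- an audit test with $\|\chi\|>T$.

Each of these events has probability at most $T^{-4}$. For the failure fraction, this follows from Markov's inequality. An epoch is *clean* if it has no fault and finishes within its allotment.

**Lemma 3.** An epoch is clean with probability at least $1-1/T$. In a clean epoch, nobody complains, $\|q-\hat q\|\le T^{-2}$, and the audit accepts. Moreover, in step 2(d) with index $k$,

$$
\|g\|_{H^{-1}}\le2\alpha2^{-k}\ \text{ before the move},\qquad \|g\|_{H^{-1}}\le\tfrac\alpha2\,2^{-k}\ \text{ after it}.\tag{12}
$$

*Proof:* We argue by induction up to the first fault.

*Elections.* A Sum with at most $T$ sending devices has no failure. With $m\ge1$ requesters, the first result of Elect lies in $[m/4,2m]$. With none, it is below $1/4$. A trial ends the election exactly when there is one volunteer. The volunteering probability lies in $[1/(16m),1/(2m)]$, so there is exactly one volunteer with probability at least $1/32$. Thus all elections are correct, there are at most $T$ owners, and no sender fails in Track, ModSum or the tests.

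*Changes of $H$.* A creation has $\|u\|=\alpha$. A weakening has $\|u\|^2\le\max\{1/4,\|B\|/8\}=1/4$. Lemma 2 therefore keeps $\|B-I\|\le2\gamma$ after every Track. Consequently, a weakening preserves at least $H/2$, and just before a creation

$$
\alpha^2/2\le\|a_j\|_{H^{-1}}^2\le2\alpha^2.\tag{13}
$$

*Moves.* After a creation, $\|g\|_{H^{-1}}\le\alpha/2+\sqrt2\alpha\le2\alpha$. A weakening leaves $g$ unchanged and multiplies this norm by at most $\sqrt2$. This gives the first part of (12).

Hence $\|S^\top g\|\le\beta:=3\alpha2^{-k}$, and ModSum has error at most $\beta/20$. The move replaces $S^\top g$ by $S^\top g-By$, whose norm is at most $\beta/20+2\gamma(21/20)\beta$. This gives the second part of (12). We also obtain $\|\delta\|_H\le4\alpha2^{-k}$.

*Multipliers.* Each iteration starts without stale cuts, so every positive weight is at least $(7/8)^k$ at index $k$. While $\omega_j>0$, the total variation of $s_j(x)$ within one iteration is therefore at most

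$$
\sum_{k\ge0}4\alpha2^{-k}(8/7)^{k/2}\le9\alpha<1/4.\tag{14}
$$

The same bound holds for $\lambda_j$, which stays constant once $\omega_j=0$. Thus $\lambda_j\ge1/4$ always, and nobody complains.

*Number of changes.* A creation raises $\log\det H$ by at most $2\alpha^2$. A weakening that leaves a positive weight lowers it by at least $1/64$. Since $H\succeq H_0$, there are at most $128\alpha^2T\le T$ such weakenings. At most $T$ others set a weight to zero. There are thus at most $3T$ changes and $3T$ moves.

*Audit.* We have $\|x-c\|_0\le8\alpha T$, and (14) gives $|s_j(x)|\le T$ while $\omega_j>0$. A move changes $\sum_j\lambda_js_j(x)$ by

$$
\sum_j\omega_j\langle a_j,\delta\rangle s_j(x+\delta)-\langle g-H_0(x-c),\delta\rangle,
$$

which is at most $2T^2$ in absolute value. A creation changes it by at most 1. Hence $|V|\le28T^3+T^2\le T^4/2$.

Successive refinement now gives $\|q-\hat q\|\le\sqrt{D+2}\,T^{-3}\le T^{-2}$. All tests pass, since $40/T+\theta<1/16$. The conditions (5) follow from these bounds, from (12), and from $H_0\preceq H\preceq(1+2\alpha^2)^TH_0$.

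*Duration.* Before the first fault there are at most $4T$ elections, and at most $18T$ calls of Sum other than volunteer trials. Apply Chernoff's bound first to the trials and then to the repeated attempts. Except with probability $2e^{-T}$, at most $1000T$ calls and $8000T$ frames are needed. A union bound over the allotted frames bounds the probability of a fault by $10^5T^{-3}$. These two probabilities add up to less than $1/T$. ∎

We now choose a small ball that all correct cuts retain. Let $x^*$ solve (1), and put

$$
Q=\{z:\ f_i(z)\le\epsilon,\ i=1,\dots,N+1\}.
$$

This set lies in the ball of radius 2 about the origin and contains the ball of radius $\epsilon$ about $x^*$. Let $x^\circ$ minimize $f_0$ on $Q$, and let $\tau=\alpha\kappa/4$. The ball $\mathcal B$ with center $(1-\tau)x^\circ+\tau x^*$ and radius $\tau\epsilon$ lies in $Q$. On this ball,

$$
f_0\le f_0(x^\circ)+4\tau\le f_0^*+4\tau.\tag{15}
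$$

If nobody complains at the start of the audit, every cut of the epoch is nonnegative on $\mathcal B$. Indeed, a constraint cut has $\langle d,x_j-z\rangle\ge f_i(x_j)-f_i(z)>0$ for $z\in Q$. An objective cut has $x_j\in Q$ and $\|S^\top d\|>\kappa$, so (15) gives $\langle a_j,x_j-z\rangle\ge-4\tau\alpha/\kappa=-\alpha^2$ for $z\in\mathcal B$.

In that case, at the end of the epoch, every $z\in\mathcal B$ satisfies

$$
\sum_j\lambda_js_j(z)=\sum_j\lambda_js_j(x)+\langle g-H_0(x-c),x-z\rangle,\tag{16}
$$

$$
\|z-x\|_H\le\|z-x\|_0+\sum_j\omega_j\big(s_j(z)+|s_j(x)|\big).\tag{17}
$$

Let $r=\max_{z\in\mathcal B}\|z-c\|_0$ at the start of an epoch, and let $r'$ be its value for the next epoch.

**Lemma 4.** A clean epoch with $r\le1$ and no proposal ends with

$$
-\log|\det S|\ge-\log|\det S_0|+\alpha^2T/10-D.
$$

*Proof:* Give each new cut the loss $\ell_j(s)=(1-s)^2/2$. When its weight falls by $\Delta$, subtract $\frac\Delta2(s-s_j(x))^2$ from $\ell_j(s)$, using the current $x$. Then $\ell_j''=\omega_j$ and $\ell_j'(s_j(x))=-\lambda_j$ at all times. The quadratic

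$$
L(z)=\tfrac12\|z-c\|_0^2+\sum_j\ell_j(s_j(z))
$$

therefore has Hessian $H$, and its gradient at $x$ is $g$.

A creation raises $L(x)$ by at least $1/2-\alpha^2$. A weakening does not change it, and a move lowers it by at most $\frac12\|g\|_{H^{-1}}^2$. By (12), the final value satisfies $L(x)\ge T(1/2-4\alpha^2)$.

Let $T_0$ cuts end with weight zero. While $\omega_j=1$, we have $\lambda_j=1-s_j(x)$, so $s_j(x)>1/2$ at the first weakening of cut $j$. All its weakenings occur in one iteration, and by (14) they all occur with $s_j(x)\ge1/4$. Hence $\sum_j\ell_j(0)\le T/2-T_0/32$.

Fix $z\in\mathcal B$. Substituting $\ell_j(0)=\ell_j(s_j(x))+\lambda_js_j(x)+\frac12\omega_js_j(x)^2$ into (16) gives

$$
\begin{aligned}
&\sum_j\lambda_js_j(z)+\tfrac12\|z-x\|_0^2+\tfrac12\sum_j\omega_js_j(x)^2\\
&\qquad=\sum_j\ell_j(0)-L(x)+\tfrac12\|z-c\|_0^2+\langle g,x-z\rangle .
\end{aligned}
$$

Use (12), (17), $\lambda_j\ge\alpha/2$, and the inequality $\alpha t/2\le t^2/2+\alpha^2/8$. They show that $\langle g,x-z\rangle$ is at most the left side plus $(T+1)\alpha^2/8$. It follows that

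$$
T_0/32\le4\alpha^2T+\tfrac12+(T+1)\alpha^2/8,
$$

so $T_0\le T/2$.

Now add the surviving cuts to $H_0$ in order of creation. Each partial sum is dominated by the matrix $H$ that was in force just before the next survivor was created. By (13), each survivor raises the log determinant by at least $\log(1+\alpha^2/2)\ge2\alpha^2/5$. Thus $\log\det H-\log\det H_0\ge\alpha^2T/5$. The claim follows from $S^\top HS\preceq2I$. ∎

**Lemma 5.** Suppose that nobody complains at the start of the audit, $\|q-\hat q\|\le1/40$, and (5) holds. Then

$$
\|S^{-1}(z-x)\|\le T^5\max\{1,r\}\qquad\text{for all }z\in\mathcal B.\tag{18}
$$

Furthermore, without these suppositions, every epoch satisfies $\mathbb E[r'\mid\text{past}]\le2\max\{1,r\}/T$.

*Proof:* The suppositions give $B\succeq I/2$, $\|g\|_{H^{-1}}\le1/8$, $V\le T^4$ and $\lambda_j\ge1/4$. By (16) and (17),

$$
\begin{aligned}
\|z-x\|_H&\le\|z-x\|_0+V+4\langle g-H_0(x-c),x-z\rangle\\
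&\le(1+4T)(r+T)+T^4+\tfrac12\|z-x\|_H .
\end{aligned}
$$

Since $\|S^{-1}(z-x)\|\le\sqrt2\,\|z-x\|_H$, this proves (18).

Suppose instead that someone complains or that $\|q-\hat q\|>1/40$. We bound the probability of acceptance.

If a node complains in a test, fix one such node. Unless it fails, the result is uniform modulo 1. The test therefore passes with probability at most $1/8+T^{-5}\le1/4$.

If nobody complains and no owner fails, the tested quantity equals $40\langle\chi,q-\hat q\rangle$ plus independent noise, modulo 1. A Gaussian of variance at least 1 has density at most 2 modulo 1. So the probability that no owner fails and the test passes is at most $1/4$.

These two cases cover every test except the first one in which an owner fails. Summing over the position of that test, or its absence, bounds the acceptance probability by $(T+1)4^{1-T}\le2^{-T}$.

After such an acceptance, (5) still gives $r'\le2^T(r+T)/T^6\le2^T\max\{1,r\}/T$. After any other acceptance, (18) gives $r'\le\max\{1,r\}/T$. After a rejection, $r'=r/T^6$. Taking expectations completes the proof. ∎

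We can now prove Theorem 1. The lower bound on $K$ ensures that $J\ge32$.

*Step 1: Most epochs are clean and have $r\le1$.* Lemma 5 gives

$$
\mathbb E\big[\max\{1,r'\}\,T^{\mathbf 1\{r'>1\}}\mid\text{past}\big]\le1+T\,\mathbb E[r'\mid\text{past}]\le3\max\{1,r\}.
$$

Initially, $r\le1$. The number $X$ of epochs that start with $r>1$ therefore satisfies $\mathbb E[T^X]\le3^J$.

By Lemma 3, the same bound holds for the number of epochs that are not clean. It also holds for the number of polls that are unfinished or report membership in $Q$ incorrectly, since each poll does so with probability at most $1/T$.

By Markov's inequality, each of these three counts reaches $J/16$ with probability at most $3^JT^{-J/16}\le T^{-J/32}$. Assume from now on that all three are below $J/16$.

*Step 2: Most epochs make a good proposal.* Let $J_1$ epochs be clean, start with $r\le1$, and make no proposal. Put $\Phi=-\log|\det S_0|$, which is initially $-D\log2$.

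By (5), an epoch lowers $\Phi$ by at most $7D\log T$. By Lemma 4, each of the $J_1$ epochs raises it by at least $249D\log T$. At the start of the last of them, $r\le1$, so comparing volumes gives $\Phi\le D\log(1/(\tau\epsilon))$. Since $2/(\tau\epsilon)=640T^{5+J/2}\le T^J$, we get

$$
256(J_1-1)-7J\le J,
$$

and hence $J_1\le J/16$.

At least $13J/16$ epochs are therefore clean, start with $r\le1$, and make a proposal $x$. Such a proposal lies in $Q$. By (15) and (18), for any $z\in\mathcal B$,

$$
f_0(x)\le f_0(z)+\|S^\top d\|\,\|S^{-1}(x-z)\|\le f_0^*+4\tau+\kappa T^5\le f_0^*+\epsilon .
$$

*Step 3: The selection succeeds.* By Step 2, every listed proposal has $f_0\le f_0^*+\epsilon$. At most $3J/16$ of them lie outside $Q$, and at least $5J/16$ lie in $Q$. Leaving a proposal in $Q$ requires an erroneous poll, so the list is not exhausted.

The number of polls spent on an abandoned proposal in $Q$ is at most twice the number of errors made there. The number spent on a proposal outside $Q$ is at most twice the number of errors made there, plus one. If the final proposal were outside $Q$, these cases would cover all polls and give $J\le J/8+3J/16$, which is false.

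The final proposal thus lies in $Q$, and its projection has $\operatorname{Err}\le2\epsilon$. Since $\operatorname{Err}\le2$ on all of $\mathcal X$,

$$
\mathbb E[\operatorname{Err}(\hat x)]\le2T^{-J/4}+6T^{-J/32}\le T^{-J/64}.
$$

Finally, $J\log T\ge K/(CMD)$. Undoing the scaling gives (6). ∎

## Appendix B: Proof of Theorem 2

Let $m=\lfloor D/2\rfloor$ and write $x=(u,v)\in\mathbb R^m\times\mathbb R^m$, ignoring one coordinate if $D$ is odd. Put $\mu=(400m)^{-2}$, and define $\delta<1/192$ by

$$
m^2\log\frac1{192m\delta}=2KD\log(1+\bar\rho)+(m+1)\log(K+1)+4.\tag{19}
$$

Draw all entries of $A\in\mathbb R^{m\times m}$ and $\vartheta\in\mathbb R^m$ independently and uniformly from $[0,1]$. Set

$$
f_1(x)=\max\Big\{\|u\|_\infty-1,\ \|v-Au\|,\ \delta\mu|u_1-\vartheta_1|,\ \dots,\ \delta\mu^m|u_m-\vartheta_m|\Big\},
$$

and let all other $f_i$, including $f_0$, be zero. The oracle returns the least-norm subgradient of the first maximal term. The function $f_1$ is $2m$-Lipschitz. The feasible point $(\vartheta,A\vartheta)$ lies in the ball $\mathcal X$ of radius $2m^2$.

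Let $\Pi$ be the list of the $K$ query points followed by $\hat x$. For $1\le j\le m+1$, say that a point has *depth $j$* if

$$
\|u\|_\infty\le2,\qquad \|v-Au\|\le3\delta,\qquad |u_i-\vartheta_i|\le3\mu^{j-i}\quad\text{for all }i<j.
$$

Depth $j+1$ implies depth $j$. At a point that does not have depth $j$, each term containing one of $\vartheta_j,\dots,\vartheta_m$ is strictly smaller than an earlier term. The oracle's answer there does not depend on these variables.

Let $(u^{(j)},v^{(j)})$ be the first point of $\Pi$ with depth $j$. For $j\le m$, its existence and value are therefore independent of $\vartheta_j$. The probability that it exists and has $|u_j^{(j)}-\vartheta_j|<1/(8m)$ is at most $1/(4m)$.

Suppose that $f_1(\hat x)\le\delta\mu^{m+1}$ with probability at least $1/2$. Such an output has depth $m+1$. With probability at least $1/4$, all $m+1$ first points then exist, and $|u_j^{(j)}-\vartheta_j|\ge1/(8m)$ for every $j\le m$.

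On this event, let $\Delta$ have columns $u^{(j)}-u^{(m+1)}$ and let $\Delta'$ have columns $v^{(j)}-v^{(m+1)}$, for $j\le m$. Then

$$
|\Delta_{ij}|\le6\mu^{j-i}\ \ (i<j),\qquad |\Delta_{jj}|\ge\frac1{8m}-3\mu,\qquad |\Delta_{ij}|\le4\ \ (i>j).
$$

Multiplying entry $(i,j)$ by $\mu^{(i-j)/2}$ is a similarity transformation. After it, the off-diagonal entries of each row have absolute sum at most $20\sqrt\mu=1/(20m)$. By Gershgorin's theorem, every eigenvalue has modulus at least $1/(16m)$. Hence

$$
|\det\Delta|\ge(16m)^{-m},\qquad \max_{i,j}|(A\Delta-\Delta')_{ij}|\le6\delta.\tag{20}
$$

Let $\mathcal E$ be the set of pairs $(A,\Pi)$ for which some $m+1$ points of $\Pi$ give matrices satisfying (20). It has probability at least $1/4$ under the joint law.

For fixed points, (20) confines each row of $A$ to a set of volume at most $(192m\delta)^m$. Under the product of the marginal laws, $\mathcal E$ thus has probability at most $(K+1)^{m+1}(192m\delta)^{m^2}$. Data processing for relative entropy and (19) give

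$$
I(A;\Pi)\ge\tfrac12KD\log(1+\bar\rho)+1-\log2.\tag{21}
$$

Now condition on the fading and on all protocol randomness, which are independent of $A$. The list $\Pi$ is then a function of the received signals, and the transmissions of devices $2,\dots,N$ are functions of earlier received signals. The Gaussian maximum-entropy bound and Jensen's inequality give

$$
I(A;\Pi)\le\sum_{k=1}^K\frac D2\,\mathbb E\log\Big(1+\frac{|h_1^k|^2P}{D\sigma^2}\Big)\le\tfrac12KD\log(1+\bar\rho).
$$

This contradicts (21).

Therefore $\mathbb E[\operatorname{Err}(\hat x)]\ge\delta\mu^{m+1}/2$ for some fixed $(A,\vartheta)$. Substituting (19), using $m\ge D/3$, and rescaling from $(2m,2m^2)$ to $(G,R)$ proves the theorem. ∎

## Appendix C: Proof of Corollary 1

Theorems 1 and 2, with $\bar\rho=b_0\rho$, give

$$
\frac1{CMD}\le E^*\le\frac{Cb_0\rho}{D}.
$$

For fixed $p$, (3) gives $M\rho=O(1+\rho\log(2\min\{N,D\}))$, and $M\rho=1+\rho$ if $p=1$. This proves item 2. In item 1, $\rho$ is a fixed multiple of $1/D$, so $\rho\log(2D)$ is bounded and item 2 applies. ∎

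## References

[1] N. A. Mitsiou, P. S. Bouzinis, P. D. Diamantoulakis, R. Schober, and G. K. Karagiannidis, "Accelerating distributed optimization via over-the-air computing," arXiv:2212.14003.

[2] A. Nedić and A. Ozdaglar, "Subgradient methods for saddle-point problems," *J. Optim. Theory Appl.*, 2009.

[3] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832.

[4] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[5] S. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371.

[6] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Program.*, 1996.

[7] D. S. Atkinson and P. M. Vaidya, "A cutting plane algorithm for convex programming that uses analytic centers," *Math. Program.*, 1995.

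[8] Y. T. Lee, A. Sidford, and S. C.-W. Wong, "A faster cutting plane method and its implications for combinatorial and convex optimization," arXiv:1508.04874.

[9] "Optimal oracle complexity across all dimensions with quadratic work per iteration," arXiv:2612.37288.

[10] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," arXiv:1906.05832.

[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146.

[12] A. Basu, P. Kerger, and M. Molinaro, "Tight lower bounds for binary first-order oracles for convex optimization," arXiv:2511.02082.

[13] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, 2007.

[14] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

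[15] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[16] R. Freivalds, "Probabilistic machines can use less running time," *IFIP Congress*, 1977.

[17] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994.

[18] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," *COLT*, 2022.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018; and M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.
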